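# Lot Sizing with Minimum Order Quantity and Time-Dependent Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Single item lot sizing with setup costs is NP-hard when capacities vary freely over time. We show that a minimum order quantity behaves differently. With a constant minimum order quantity $l$, linear costs and no setup costs, the problem over $T$ periods can be solved in $O(T^3)$ operations for arbitrary capacities of at least $2l$. Neither costs nor capacities need be ordered, and backlogging and storage limits are allowed. The factor 2 is sharp: the problem is NP-hard when the ratios of capacity to $l$ range over any fixed subinterval of $[1,2]$ of positive length. Without backlogging, we give a linear program of size $O(T^3)$ for each ordering of the unit costs when capacities are at least $2l$, and a worst-case lower bound of $2^{\Omega(\sqrt T)}$ below that threshold.

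We also classify all fixed piecewise linear ordering costs, combined with time-dependent unit prices and convex piecewise linear inventory costs. For large but otherwise arbitrary capacities, the problem is polynomial if the ordering cost never falls below the line extending its last piece, and NP-hard otherwise. Finally, dropping either monotonicity assumption from the polynomial case of Park and Klabjan makes it NP-hard.

## 1 Introduction

In single item lot sizing, a planner decides how much to produce in each of $T$ periods so that known demands are met at least cost. Economies of scale can be imposed by charging a setup cost for every lot, or by forbidding lots below a minimum order quantity (MOQ). The two devices are often regarded as substitutes [1]. With setup costs, the problem is NP-hard when capacities vary freely over time [2, 3]. This paper determines when the same is true for MOQ.

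We use the notation of Park and Klabjan [1]. Period $t$ has demand $d_t$, MOQ $l_t$ and finite capacity $u_t$, and $d_{1,j}=d_1+\cdots+d_j$. The set of feasible plans is

$$S(l_t,u_t)=\Big\{x\in\mathbb R^T:\ \sum_{t=1}^{j}x_t\ge d_{1,j}\ \text{ for all } j,\quad x_t\in\{0\}\cup[l_t,u_t]\ \text{ for all } t\Big\}.$$

A bound written without a subscript is constant. The *basic problem* is to minimize $\sum_t p_tx_t$ over this set. Linear holding costs can be absorbed into the prices $p_t$.

We show that the complexity of $S(l,u_t)$ depends on whether the periods have room for two minimum lots. The usual dynamic program has a state for every subset sum of the capacities, and there may be exponentially many. When $u_t\ge2l$, an exchange argument reduces the relevant subsets to a few chains, which depend on the costs and can be found greedily.

Two lines of earlier work are relevant:

1. polynomial algorithms for lot sizing with MOQ or with varying capacities, and
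2. linear programming (LP) formulations for these problems.

Lee [4] solved the uncapacitated problem with constant MOQ. For $S(l,u)$, Okhrin and Richter [5] gave an $O(T^3)$ algorithm for restricted costs, and Hellion *et al* [6] treated concave costs. Koca *et al* [7] extended the constant capacity algorithm of Florian and Klein [8] to any fixed number of breakpoints common to all periods. Ou [9] and Papadopoulos [10] improved the running times, reaching $O(T^4)$ for $S(l,u)$ with setup costs. Mehiri *et al* [11] allow a growing number of distinct capacities, provided that their sums have a representation of bounded dimension. These methods need the capacities to have few subset sums.

The other polynomial cases that we know assume monotone data. They require non-increasing costs together with either non-decreasing capacities [3, 12] or non-increasing MOQs and a constant capacity [1]. With time-dependent MOQs and general costs the problem is NP-hard; see Absi *et al* [13]. Park and Klabjan [1] asked whether one of their two monotonicity assumptions can be relaxed.

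The closest precedent for our capacity condition is due to Schoot Uiterkamp [14]. He studies resource allocation with disjoint feasible intervals, a single resource constraint and an objective of the form $\sum_i\phi(x_i+b_i)$. One of his conditions is that the last interval is at least as long as every gap, which for MOQ reads $u_t\ge2l$. He uses it, as we do, to move an amount equal to a gap between two variables. His model has no inventory constraints or inventory costs. Table 1 places our results among the known ones.

| | Constant capacity | Freely varying capacities |
|---|---|---|
| Constant MOQ | Polynomial [5, 6, 10] | $O(T^3)$ if $u_t\ge2l$ (Theorem 1); NP-hard below (Theorem 4) |
| Fixed number of MOQ values | Polynomial [7] | Polynomial if $u_t\ge3\max_sl_s$ (Theorem 2) |
| General MOQ | Polynomial if MOQs and prices are both non-increasing [1]; NP-hard under either condition alone (Theorem 5) | NP-hard |

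Table 1: Complexity of the basic problem

On the LP side, Constantino [15] studied valid inequalities for lot sizing with lower bounds. Pochet and Wolsey [12] gave a compact LP for non-decreasing capacities and ordered costs, without MOQ. Park and Klabjan [1] gave LPs of size $O(T^4)$ for $S(l,u)$ with $u\ge 2l$ and non-increasing unit and setup costs. They left open time-dependent bounds and other cost orders.

We prove the following.

1. The basic problem on $S(l,u_t)$ can be solved in $O(T^3)$ operations for arbitrary prices and arbitrary capacities $u_t\ge2l$. It is NP-hard when the ratios $u_t/l$ range over any fixed subinterval of $[1,2]$ of positive length (Theorems 1 and 4).
2. For every fixed piecewise linear ordering cost, we determine whether large but otherwise arbitrary capacities give a polynomial or an NP-hard problem (Theorems 2 and 6). MOQs, all-units discounts and free shipping thresholds are on the polynomial side. Setup costs and incremental discounts are on the hard side.
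3. For $u_t\ge2l$ and each ordering of the prices, one LP of size $O(T^3)$ solves the basic problem. Below the threshold, size $2^{\Omega(\sqrt T)}$ can be necessary (Theorems 3 and 4).
4. Neither monotonicity assumption of [1] can be dropped unless P = NP (Theorem 5).

Section 2 contains the algorithms, Section 3 the LP formulation, and Section 4 the lower bounds.

## 2 Polynomial Cases

Let $I_t=\sum_{i\le t}x_i-d_{1,t}$ be the inventory at the end of period $t$, with $I_0=0$. We study the more general problem

$$\min\ \sum_{t=1}^T\big[c_t(x_t)+h_t(I_t)\big],\tag{1}$$

where $c_t$ and $h_t$ take values in $\mathbb R\cup\{\infty\}$. We make two assumptions.

**Inventory cost assumption.** Each $h_t$ is continuous, convex and piecewise linear on a nonempty closed interval, and infinite outside it.

**Production cost assumption.** There is a common set $B$ of breakpoints $0=\beta_0<\cdots<\beta_m=L$. Each $c_t$ is lower semicontinuous, finite somewhere, and infinite outside $[0,u_t]$. On each interval $(\beta_{j-1},\beta_j)$ it is either finite and concave or identically infinite. Either $u_t\in B$ or period $t$ is *wide*. A wide period has $u_t>L$ and an affine function $\varphi_t$ with $c_t\ge\varphi_t$ on $[0,L]$ and $c_t=\varphi_t$ on $[L,u_t]$.

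The first assumption covers backlogging, safety stocks and storage limits. In the basic problem, $h_t$ is zero on $[0,\infty)$. Sections 2.1 and 2.2 will each add a lower bound on the capacities of wide periods.

An *anchor* is either the pair $(0,0)$ or a pair $(t,z)$ in which $z$ is a kink of $h_t$ or a finite endpoint of its domain. Let $K$ be the number of anchors. With linear holding and backlogging costs and storage limits, $K=O(T)$.

We need to compare plans that violate the inventory bounds. Let $r_t(z)$ be the distance from $z$ to the domain of $h_t$. Let $\bar h_t$ extend $h_t$ to $\mathbb R$ by prolonging its end pieces, or by a constant if the domain is one point. Both functions are convex, and their kinks occur only at anchors.

A *partial plan* $y$ on the window $(a,b]=\{a+1,\dots,b\}$ consists of quantities $y_t$ with $c_t(y_t)<\infty$, together with inventories $I_a(y),\dots,I_b(y)$ satisfying $I_t(y)=I_{t-1}(y)+y_t-d_t$. The inventory at either end determines all the others. Define the vector

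$$\Phi(y)=\Big(\sum_{t=a+1}^b r_t(I_t(y)),\ \ \sum_{t=a+1}^b\big[c_t(y_t)+\bar h_t(I_t(y))\big],\ \ y_{a+1},\dots,y_b\Big).$$

We compare these vectors in the lexicographic order $\prec$. This order is preserved by addition, and a componentwise inequality implies a lexicographic one.

Let $x^*$, with inventories $I^*$, minimize $\Phi$ on $(0,T]$ subject to $I_0=0$. It exists because the domains of the $c_t$ are compact and the components of $\Phi$ are lower semicontinuous. If (1) is feasible, then $x^*$ is an optimal plan, with ties broken in favor of late production as in [1]. Substituting a partial plan into $x^*$ gives the following property.

**Window optimality.** If a partial plan $y$ has the same inventories as $x^*$ at both ends of its window, then $\Phi(y)$ is not smaller than the value of $\Phi$ for the restriction of $x^*$ to that window.

Call period $t$ *fractional* if $x_t^*\notin B\cup\{u_t\}$. The periods *between* times $a$ and $t$ are those of $(a,t]$ if $a\le t$, and those of $(t,a]$ otherwise. The next lemma is a form of the classical regeneration property [8, 16]. Proofs that are not given in the text are in Appendix A.

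**Lemma 1.** For every time $t$ there is an anchor $(a,z)$ such that $I_a^*=z$ and no period between $a$ and $t$ is fractional.

Suppose that we have finite sets $Z_0=\{0\},Z_1,\dots,Z_T$ with $I_t^*\in Z_t$ for all $t$. Then (1) is solved by the recursion

$$F_0(0)=0,\qquad F_t(z)=h_t(z)+\min_{z'\in Z_{t-1}}\big\{F_{t-1}(z')+c_t(z-z'+d_t)\big\},\quad z\in Z_t.\tag{2}$$

Indeed, every finite value of $F_T$ is the cost of a feasible plan, and $x^*$ is among the plans considered.

By Lemma 1, such sets can be generated by working forward and backward from the anchors, as in Kırca [17] and Mehiri *et al* [11]. Generating every non-fractional partial plan takes exponential time. We show that polynomially many suffice.

### 2.1 Case: one threshold $l$ and capacities of at least $2l$

In this subsection $B=\{0,l\}$, and we assume the following.

**Threshold assumption.** Each capacity satisfies $u_t\in\{0,l\}$ or $u_t\ge2l$. On $\{0\}\cup[l,u_t]$ we have $c_t(x)=p_tx$. On $(0,l)$, the function $c_t$ is either infinite, or affine and at least $p_tx$.

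An infinite cost on $(0,l)$ is an MOQ. A finite one can represent a fee on small orders or an all-units discount starting at $l$.

Algorithm 1 raises one period at a time, from $0$ to $l$ or from $l$ to its capacity. It selects the period by trying $l$ additional units, although the step it then takes may be much larger. It is a relative of the greedy method for convex resource allocation [18]. We write $e_s$ for the $s$th unit vector.

---
**Algorithm 1** CHAIN$(a,z)$

**Input:** an anchor $(a,z)$ and a direction. The window is $(a,T]$ in the forward direction and $(0,a]$ in the backward direction. The inventory at time $a$ is fixed at $z$, and the other end is free.

1. Set $y\leftarrow0$ and record $y$.
2. Stop if $y_s=u_s$ throughout the window.
3. Among the periods with $y_s<u_s$, choose the one that minimizes $\Phi(y+le_s)$.
4. If $y_s=0$, set $y_s\leftarrow l$. Otherwise set $y_s\leftarrow u_s$.
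5. Record $y$ and return to Step 2.

---

In Step 3, $y_s+l$ is $l$ or $2l$, and the threshold assumption ensures that it is at most $u_s$. The algorithm records at most $2T+1$ partial plans.

**Lemma 2.** Suppose that $I_a^*=z$ and that no period between $a$ and $t$ is fractional. Run CHAIN$(a,z)$ in the direction of $t$. Then one of the recorded plans agrees with $x^*$ in all periods between $a$ and $t$.

**Example.** Consider the basic problem with $l=5$, $u=(12,11,10)$, $p=(3,1,2)$ and $d=(4,9,4)$. The optimal plan is $x^*=(6,11,0)$, with $I^*=(2,4,0)$. Only period 1 is fractional. Run CHAIN$(3,0)$ backward. A trial lot in period 3 would make $I_2$ negative, so the algorithm begins with period 2, the cheaper of the other two. It records

$$(0,0,0),\ (0,5,0),\ (0,11,0),\ (5,11,0),\ (12,11,0),\ (12,11,5),\ (12,11,10).$$

The third plan agrees with $x^*$ in periods 2 and 3. It supplies the states $I_1=2$ and $I_2=4$. □

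For $t\ge1$, let $Z_t$ contain the inventories at time $t$ of all plans recorded from all anchors in both directions. Lemmas 1 and 2 give $I_t^*\in Z_t$, and $|Z_t|=O(KT)$.

**Lemma 3.** These sets can be built, and (2) can be evaluated, in $O(K(T^2+K))$ arithmetic operations and comparisons.

### 2.2 Case: general breakpoints and capacities of at least $3L$

We now allow any set $B$, and assume that every wide period has $u_t\ge3L$. Let $\sigma$ be the number of distinct sums of $T$ elements of $B$, with repetition allowed. Then $\sigma\le(T+1)^m$. If all breakpoints are multiples of a pallet size $q$, then also $\sigma\le TL/q+1$. The capacities of wide periods play no part in $\sigma$.

A *breakpoint plan* is a partial plan with $y_t\in B\cup\{u_t\}$ throughout its window. Let $U(y)$ be the set of wide periods in which it produces at capacity. The next lemma is a variant of the exchange inequality of discrete convex analysis [19]. The exchanged amounts must be chosen so that neither plan enters a nonconvex part of its production costs.

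**Lemma 4.** Let $y$ and $y'$ be breakpoint plans on the same window, with equal inventories at one of its ends. Suppose that neither of $U(y)$ and $U(y')$ contains the other. Then one can compute in polynomial time a vector $\eta\ne0$ with $\sum_t\eta_t=0$ such that $y+\eta$ and $y'-\eta$ have finite production costs and

$$\Phi(y+\eta)+\Phi(y'-\eta)\le\Phi(y)+\Phi(y')\quad\text{componentwise}.\tag{3}$$

Here $y+\eta$ and $y'-\eta$ keep the end inventories of $y$ and $y'$, respectively.

Define the *label* of a breakpoint plan as the pair $\big(|U(y)|,\ \sum_{t\notin U(y)}y_t\big)$. There are at most $(T+1)\sigma$ labels. Algorithm 2 keeps one plan per label, even though two plans with the same label may end with different inventories.

---
**Algorithm 2** PRUNE$(a,z)$

**Input:** an anchor $(a,z)$ and a direction.

Start with the family containing only the empty plan with inventory $z$ at time $a$, and record it. Repeat the following steps until the end of the horizon is reached in the given direction.

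1. Add the next period $t$ to the window. Extend every plan by every value in $B\cup\{u_t\}$ of finite cost.
2. While two plans $y$ and $y'$ have the same label, delete one of them as follows.
   - If $U(y)=U(y')$, delete the one with the larger $\Phi$.
   - Otherwise compute $\eta$ by Lemma 4. Delete $y$ if $\Phi(y+\eta)\prec\Phi(y)$, and delete $y'$ if not.
3. Record the remaining plans.

---

**Lemma 5.** Suppose that $I_a^*=z$ and that no period between $a$ and $t$ is fractional. Then PRUNE$(a,z)$, run in the direction of $t$, records the restriction of $x^*$ to the periods between $a$ and $t$.

*Proof.* We claim that every deleted plan can be improved without changing its end inventories. If $U(y)=U(y')$, equal labels imply equal total production, so the surviving plan is such an improvement.

Otherwise the two sets are distinct and have the same size, so Lemma 4 applies. If $y$ is deleted, then $y+\eta$ improves it. If $y'$ is deleted, then $\Phi(y+\eta)\succ\Phi(y)$, because $\eta\ne0$ rules out equality. Inequality (3) then gives $\Phi(y'-\eta)\prec\Phi(y')$. This proves the claim.

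By window optimality, a restriction of $x^*$ is never deleted. The lemma follows by induction on the length of the window. □

### 2.3 Summary of Overall Algorithm

In both cases we run the subroutine from every anchor in both directions, collect the inventories of the recorded plans in the sets $Z_t$ for $t\ge1$, and evaluate (2). Lemmas 1, 2 and 3 give the first result.

**Theorem 1.** Under the inventory cost and threshold assumptions, problem (1) can be solved in $O(K(T^2+K))$ arithmetic operations and comparisons. In particular, the basic problem on $S(l,u_t)$ with $u_t\ge2l$ can be solved in $O(T^3)$ operations for arbitrary prices. The same bound holds with linear backlogging costs and time-dependent storage limits.

Algorithm 2 retains at most $(T+1)\sigma$ plans per round. Each has at most $m+2\le\sigma+1$ extensions, and each comparison deletes a plan. Lemmas 1 and 5 therefore give the second result.

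**Theorem 2.** Suppose that the inventory and production cost assumptions hold, and that $u_t\ge3L$ in every wide period. Then (1) can be solved with a number of arithmetic operations and cost evaluations polynomial in $T$, $K$ and $\sigma$.

Every production quantity and inventory that occurs is a signed sum of polynomially many input numbers. For rational piecewise linear data, each operation therefore takes polynomial time.

Taking $B=\{0,l_1,\dots,l_T\}$ shows that the basic problem with $u_t\ge3\max_sl_s$ is polynomial in two further cases. In the first, the number of distinct MOQs is fixed. In the second, all MOQs are polynomially bounded multiples of one pallet size. Demands and capacities need not be multiples of that size.

## 3 Linear Programming Extended Formulation

For a permutation $\pi$ of the periods, let

$$C_\pi=\{p\in\mathbb R^T:\ p_{\pi(1)}\ge\cdots\ge p_{\pi(T)}\}.$$

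The identity permutation gives the non-increasing prices. An LP *solves $S$ on $C_\pi$* if its feasible region has a linear image $Q\subseteq\mathbb R^T$ such that $\min_{x\in Q}px=\min_{x\in S}px$ for every $p\in C_\pi$. The constraints may depend on $S$ and $\pi$, but not on $p$. The *size* of the LP is its number of inequalities.

Consider the basic problem on a nonempty set $S(l,u_t)$ with $u_t\ge2l$. Here $\bar h_t=0$. Step 3 of Algorithm 1 thus compares periods first by a quantity independent of the prices, and then by $lp_s$. It follows that the sets $Z_t$ are the same for all $p$ in the interior of $C_\pi$. Fix these sets and delete their negative elements. Each has $O(T^2)$ elements.

Joining all compatible states of consecutive periods could take $O(T^5)$ arcs. We avoid this with a device known from the computation of running minima [20].

**Lemma 6.** There is an acyclic network with $O(T^3)$ nodes and arcs, including a node $(t,z)$ for each $z\in Z_t$, with the following property. Every path from $(0,0)$ to the sink visits one such node for each $t$. The sequences visited are exactly the inventory sequences of the plans in $S(l,u_t)$ with $I_t\in Z_t$ for all $t$.

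*Proof.* Fix $t$, put $\omega=u_t-l>0$, and divide the real line into cells $[k\omega,(k+1)\omega)$, $k\in\mathbb Z$. Give each $z'\in Z_{t-1}$ a descending copy and an ascending copy, with an arc from $(t-1,z')$ to each. Within every cell, join the descending copies by a path in decreasing order and the ascending copies by a path in increasing order. A descending copy is then reached from exactly those states of its cell that are at least as large. An ascending copy is reached from those that are at most as large.

The states from which $z\in Z_t$ can be reached with positive production are those in $[z+d_t-u_t,\ z+d_t-l]$. This interval has length $\omega$, so it consists of a final segment of one cell and an initial segment of the next. Add the following arcs into $(t,z)$, whenever their tails exist:

1. from the descending copy of the smallest state in the first segment,
2. from the ascending copy of the largest state in the second segment, and
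3. from $(t-1,z+d_t)$, which represents zero production.

Period $t$ uses $O(|Z_{t-1}|+|Z_t|)$ nodes and arcs. Finally, join every node $(T,z)$ to the sink. □

Let $\lambda$ be a flow in this network, and write $\lambda(t,z)$ for the flow entering $(t,z)$. With $I_0=0$, the formulation is

$$\begin{aligned}\min\quad&\sum_{t=1}^Tp_tx_t\\ \text{s.t.}\quad&\lambda\ge0\text{ is a unit flow from }(0,0)\text{ to the sink},\\ &I_t=\sum_{z\in Z_t}z\,\lambda(t,z),\qquad x_t=I_t-I_{t-1}+d_t,\qquad t=1,\dots,T.\end{aligned}\tag{4}$$

**Theorem 3.** Let $S(l,u_t)$ be nonempty with $u_t\ge2l$ for all $t$, and let $\pi$ be any permutation. Then (4) has $O(T^3)$ variables and constraints and solves $S(l,u_t)$ on $C_\pi$. Every vertex of its projection onto $x$ is a feasible plan.

*Proof.* A unit flow in an acyclic network is a convex combination of paths. By Lemma 6, the projection $Q$ is the convex hull of the feasible plans whose inventories lie in the sets $Z_t$. For $p$ in the interior of $C_\pi$, these plans include $x^*$, so the two minima agree. Both minima are continuous in $p$, since $Q$ and $S(l,u_t)$ are compact. They therefore agree on all of $C_\pi$. □

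Like the formulations in [1], (4) represents a selection of feasible plans. It need not describe the whole convex hull.

## 4 Hard Cases

All reductions are from SUBSET SUM. We are given positive integers $w_1,\dots,w_n$ with sum $A$, and an integer $W$ with $0<W\le A$. The question is whether some subset has total weight $W$.

For the LP bounds we use a result of Avis and Tiwary [21]; see also Pokutta and Van Vyve [22]. There is a family of instances for which every polyhedron that projects onto

$$\operatorname{conv}\Big\{y\in\{0,1\}^n:\ \sum_iw_iy_i=W\Big\}\tag{5}$$

needs $2^{\Omega(\sqrt n)}$ inequalities. The next lemma transfers this bound to LPs that are exact only on a cone of prices.

**Lemma 7.** Suppose that an LP of size $N$ solves a nonempty set $S(l_t,u_t)$ on $C_\pi$, and let $p$ lie in the interior of $C_\pi$. Then the convex hull of the optimal plans for $p$ is a linear image of a polyhedron with at most $N$ inequalities.

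### 4.1 Case: $S(l,u_t)$ with capacities below $2l$

Theorem 1 allows the ratio $u_t/l$ to equal 1 or to be at least 2. No interval of ratios in between can be added unless P = NP.

**Theorem 4.** Fix $1\le\rho_1<\rho_2\le2$. The basic problem on $S(l,u_t)$ with $\rho_1l\le u_t\le\rho_2l$ is NP-hard, even for positive decreasing prices. This class also contains sets for which every LP that solves them for all non-increasing prices has size $2^{\Omega(\sqrt T)}$.

*Proof.* Fix positive integers $j,k$ with $\rho_1\le j/k<(j+1)/k\le\rho_2$. Put

$$M=(n+1)A+1,\qquad l=kM,\qquad v=jM,\qquad\varepsilon_i=\frac{i\,w_i}{v+w_i}\in(0,1).$$

There are $n$ pairs of periods, with the following data.

| Period | Capacity | Price | Demand |
|---|---|---|---|
| $2i-1$ | $v+w_i$ | $n+1-i+\varepsilon_i$ | $0$ |
| $2i$ | $v$ | $n+1-i$ | $v$, plus $W$ if $i=n$ |

The capacities lie in the required range, the prices are positive and strictly decreasing, and $2l-v\ge M$.

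Let $\delta_i=x_{2i-1}+x_{2i}-v$ and $\Delta_i=\delta_1+\cdots+\delta_i$. The demand constraints say that all $\Delta_i\ge0$ and $\Delta_n\ge W$. Up to a constant, the cost is

$$R=\sum_{i=1}^n\Delta_i+\sum_{i=1}^n\varepsilon_ix_{2i-1}=(n+1)\Delta_n+\sum_{i=1}^n(\varepsilon_ix_{2i-1}-i\delta_i).$$

If both periods of some pair $i$ produce, then $\Delta_i\ge\delta_i\ge2l-v\ge M$. In that case $R\ge M>(n+1)W$. Otherwise each term of the last sum falls into one of two cases.

1. If $x_{2i-1}=0$, then $\delta_i\le0$. The term is nonnegative and vanishes exactly when $\delta_i=0$.
2. If $x_{2i-1}>0$, then $x_{2i-1}=v+\delta_i$ and $\delta_i\le w_i$. The term equals $(i-\varepsilon_i)(w_i-\delta_i)$. It is nonnegative and vanishes exactly when $\delta_i=w_i$.

Hence $R\ge(n+1)W$. Equality holds exactly for the plans

$$x_{2i-1}=(v+w_i)y_i,\qquad x_{2i}=v(1-y_i),$$

where $y\in\{0,1\}^n$ and $\sum_iw_iy_i=W$. All such plans are feasible, which proves NP-hardness. When the subset exists, the convex hull of the optimal plans is affinely isomorphic to (5). Lemma 7 gives the size bound. □

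### 4.2 Case: $S(l_t,u)$ with one monotonicity assumption

The algorithm of [1] assumes that prices and MOQs are both non-increasing. One construction shows that each assumption is needed.

**Theorem 5.** The basic problem on $S(l_t,u)$ is NP-hard

1. with non-increasing prices and arbitrary MOQs, and
2. with non-increasing MOQs and arbitrary prices.

Both statements hold even if $u$ is too large to be binding. In both cases there are sets for which every LP that solves them on $C_\pi$ has size $2^{\Omega(\sqrt T)}$. Here $\pi$ is the identity in case 1 and a suitable permutation in case 2.

*Proof.* Put $M=2(n+1)A$, and let $v_i=M+(n+1-i)A$ for $i\le n+1$. For $i\le n$, let

$$\varepsilon_i=\frac{(n+2-i)w_i}{v_i+w_i}\in(0,\tfrac12].$$

There are $n$ pairs of periods followed by one last period. Pair $i$ consists of a small period and a large period.

| Period | MOQ | Price |
|---|---|---|
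| Small period of pair $i$ | $v_i$ | $n+3-i$ |
| Large period of pair $i$ | $v_i+w_i$ | $n+3-i-\varepsilon_i$ |
| $2n+1$ | $v_{n+1}$ | $2$ |

For $i\le n$, set $d_{2i-1}=0$ and $d_{2i}=v_i$. Set $d_{2n+1}=v_{n+1}+W$, and take any $u\ge v_1+A$. If the small period comes first in every pair, the prices are strictly decreasing. If the large period comes first, the MOQs are non-increasing. The following argument applies to both orders.

Let $\delta_i$ be the production of pair $i$ minus $v_i$, and let $\delta_{n+1}=x_{2n+1}-v_{n+1}$. Let $\Delta_i=\delta_1+\cdots+\delta_i$, and let $\xi_i$ be the production in the large period of pair $i$. The demand constraints say that all $\Delta_i\ge0$ and $\Delta_{n+1}\ge W$. Up to a constant, the cost is

$$R=\sum_{i=1}^n\Delta_i+2\Delta_{n+1}-\sum_{i=1}^n\varepsilon_i\xi_i=\Delta_{n+1}+\delta_{n+1}+\sum_{i=1}^n\big[(n+2-i)\delta_i-\varepsilon_i\xi_i\big].$$

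Suppose first that some pair, or the last period, produces nothing. The stock entering it is then at least $M$, so $\sum_{i\le n}\Delta_i\ge M$. Since $\xi_i\le v_i+\Delta_i$, we have $\varepsilon_i\xi_i\le(n+1)w_i+\Delta_i/2$. Therefore

$$R\ge M/2-(n+1)A+2W>W.$$

Otherwise all $\delta_i$ are nonnegative, and each bracket falls into one of two cases.

1. If $\xi_i=0$, the bracket is nonnegative and vanishes exactly when $\delta_i=0$.
2. If $\xi_i>0$, then $v_i+w_i\le\xi_i\le v_i+\delta_i$. The bracket is at least $(n+2-i-\varepsilon_i)(\delta_i-w_i)\ge0$, and it vanishes exactly when $\delta_i=w_i$.

Hence $R\ge W$. Equality holds exactly when each pair and the last period make a single lot at its MOQ, and the pairs using their large period have total weight $W$. These plans are feasible, which proves NP-hardness. When the subset exists, their convex hull is affinely isomorphic to (5). The prices are pairwise distinct, so Lemma 7 applies. □

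### 4.3 Case: a general ordering cost

A *tariff* is a lower semicontinuous function $g:[0,\infty)\to\mathbb R\cup\{\infty\}$ with breakpoints $0=\beta_0<\cdots<\beta_m=L$, where $m\ge1$. It is affine or identically infinite between consecutive breakpoints, and it equals an affine function $\varphi$ on $[L,\infty)$. All its finite data are rational.

For a fixed tariff $g$ and a fixed $\rho\ge1$, let $\mathrm{LS}(g,\rho)$ be problem (1) with

$$c_t(x)=g(x)+p_tx\ \text{ on }[0,u_t],\qquad p_t\ge0,\qquad u_t\ge\rho L.$$

The demands, prices, capacities and convex piecewise linear inventory costs form the input. The hard half of the next theorem adapts the reduction of Florian *et al* [2].

**Theorem 6.** Let $g$ be a tariff.

1. If $g\ge\varphi$ on $[0,\infty)$, then $\mathrm{LS}(g,3)$ can be solved in polynomial time.
2. Otherwise $\mathrm{LS}(g,\rho)$ is NP-hard for every $\rho$, even without holding costs or backlogging.

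*Proof.* Part 1 follows from Theorem 2, since $m$ is fixed and $\sigma\le(T+1)^m$.

For part 2, the minimum of $g-\varphi$ is a negative number $-f$, attained at a breakpoint $\beta<L$. Put $G=g-\varphi+f$. Then $G\ge0$, $G(\beta)=0$, and $G=f$ on $[L,\infty)$. Let $\kappa$ be the slope of $\varphi$, and put $\gamma=f+|\kappa|$.

Choose an integer $M>\max\{\rho L,\,2nLA\}$. Take $T=n$, $u_t=Mw_t$ and $p_t=\gamma-\kappa-f/u_t\ge0$. The only demand is $d_T=MW$. Up to a constant, the cost is

$$R=\gamma I_T+\sum_{t=1}^n\big[G(x_t)-fx_t/u_t\big].$$

A bracket equals $f(u_t-x_t)/u_t$ when $x_t\ge L$, and it is at least $-fL/M$ when $x_t<L$.

Suppose that a subset of weight $W$ exists. Produce $u_t$ in its periods and $\beta$ in the others. Remove the surplus, which is less than $nL$, from one full lot. That lot remains at least $M-nL\ge L$. The resulting plan has $R\le fnL/M$.

Suppose that no such subset exists. Given a feasible plan, let $H=\{t:x_t\ge L\}$. Then $MW\le M\sum_{t\in H}w_t+nL$. Since $nL<M$, the weight of $H$ is at least $W$, and hence at least $W+1$. It follows that

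$$I_T+\sum_{t\in H}(u_t-x_t)\ge M.$$

Each term on the left is nonnegative and has coefficient at least $f/(MA)$ in $R$. Therefore $R\ge f/A-fnL/M>fnL/M$. □

The condition $g\ge\varphi$ says that $g$ coincides with its convex envelope for all large orders. This holds for an MOQ, an all-units discount, and a shipping fee that is waived above a threshold. It fails for a setup cost and for an incremental discount.

## 5 Conclusions

Setup costs and MOQs both discourage small lots, but they interact with capacities differently. With a constant MOQ and linear costs, freely varying capacities are tractable as soon as every period has room for two minimum lots. Below that threshold the problem is NP-hard and in general has no compact LP. For a fixed piecewise linear tariff and large capacities, the dividing line is whether the tariff eventually coincides with its convex envelope.

Three questions remain open here. We do not know whether $\operatorname{conv}S(l,u_t)$ with $u_t\ge2l$ has a single compact extended formulation valid for all price orders at once. We have not shown that the factor 3 in Theorem 2 is best possible. Our exchange arguments also rely on convex inventory costs, so they do not cover concave ones.

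# APPENDIX

## A Proof of Lemmas

### Proof of Lemma 1

Call $\tau$ an *anchor time* if $(\tau,I_\tau^*)$ is an anchor. If no period up to $t$ is fractional, take $(a,z)=(0,0)$.

Otherwise let $i$ be the last fractional period with $i\le t$. Let $j$ be the first fractional period after $t$, with $j=T+1$ if there is none. It suffices to find an anchor time $a$ with $i\le a<j$, because all periods between $a$ and $t$ then lie strictly between $i$ and $j$.

Suppose that there is none. Let $\eta=e_i-e_j$, where $e_{T+1}=0$. Moving from $x^*$ along $\pm\eta$ changes only the inventories at times $i,\dots,j-1$. At each of these times, $r_\tau$ and $\bar h_\tau$ are affine near $I_\tau^*$. The production costs that change are finite and concave near the current quantities. For small $\epsilon>0$ we therefore have, componentwise,

$$\Phi(x^*+\epsilon\eta)+\Phi(x^*-\epsilon\eta)\le2\Phi(x^*).$$

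Both vectors on the left are lexicographically larger than $\Phi(x^*)$, which is a contradiction. □

### Proof of Lemma 2

Let $V$ be the set of periods between $a$ and $t$. Let $y$ be the last recorded plan with $y\le x^*$ on $V$. It exists because the first recorded plan is zero. Suppose that $y\ne x^*$ on $V$, and let $j$ be the period of $V$ closest to the anchor with $y_j<x_j^*$. Both values belong to $\{0,l,u_j\}$, so the threshold assumption gives

$$x_j^*-y_j\ge l.\tag{6}$$

Since $y_j<u_j$, the algorithm continues from $y$ and raises some period $s$. The new plan is not below $x^*$ on $V$. Hence $s\in V$, and the new value in period $s$ exceeds $x_s^*$. That value is the next element of $\{0,l,u_s\}$ after $y_s$. As $s$ is not fractional, it follows that $x_s^*=y_s$. In particular $s\ne j$, and Step 3 gives

$$\Phi(y+le_s)-\Phi(y+le_j)\prec0.\tag{7}$$

Restrict $x^*$ to the window of the algorithm, and put $\hat x=x^*+le_s-le_j$. Then $\hat x_s=y_s+l\in[l,u_s]$. Also $x_j^*$ is either $l$ or at least $2l$, so $\hat x_j\in\{0\}\cup[l,u_j]$. We claim that, componentwise,

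$$\Phi(\hat x)-\Phi(x^*)\le\Phi(y+le_s)-\Phi(y+le_j).\tag{8}$$

On both sides the production costs contribute $l(p_s-p_j)$, and the quantity components contribute $l(e_s-e_j)$. The inventory terms vanish on both sides unless $\min\{s,j\}\le\tau<\max\{s,j\}$. Fix such a time $\tau$, let $\psi$ be $r_\tau$ or $\bar h_\tau$, and write $I=I_\tau(y)$ and $I^*=I_\tau^*$. There are four cases.

1. *Forward, $s<j$.* The plans $y$ and $x^*$ agree on $(a,\tau]$, so $I^*=I$. Both sides contribute $\psi(I+l)-\psi(I)$.
2. *Forward, $s>j$.* We have $j\in(a,\tau]\subseteq V$. By (6) and $y\le x^*$ on $V$, we get $I^*\ge I+l$. Convexity gives $\psi(I^*-l)-\psi(I^*)\le\psi(I)-\psi(I+l)$.
3. *Backward, $s>j$.* The plans agree on $(\tau,a]$, so $I^*=I$. Both sides contribute $\psi(I-l)-\psi(I)$.
4. *Backward, $s<j$.* We have $j\in(\tau,a]\subseteq V$, so $I^*\le I-l$. Convexity gives $\psi(I^*+l)-\psi(I^*)\le\psi(I)-\psi(I-l)$.

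This proves (8). Together with (7), it gives $\Phi(\hat x)\prec\Phi(x^*)$. The plan $\hat x$ has the same end inventories as $x^*$, so this contradicts window optimality. □

### Proof of Lemma 3

Consider one run of Algorithm 1. The first two components of $\Phi(y+le_s)-\Phi(y)$ consist of the term $lp_s$ and sums of inventory terms. These are suffix sums in the forward direction and prefix sums in the backward direction. Ties in both components go to the largest $s$. Step 3 therefore takes $O(T)$ operations and evaluations of $r_\tau$ and $\bar h_\tau$.

Each $I_\tau(y)$ moves monotonically during the run. Pointers into the sorted lists of kinks thus move $O(K)$ times in total. One run takes $O(T^2+K)$ operations, and there are $2K$ runs.

Altogether $N=O(KT)$ plans are recorded. Suppose that the forward plans defined at time $t-1$ are sorted by their inventory at that time. In period $t$ each produces one of three amounts. Splitting the list by this amount gives three lists sorted by inventory at time $t$. We merge them with the plans anchored at time $t$, in $O(N)$ operations. The backward plans are treated in the same way, going backward in time. All sets $Z_t$ are thus obtained in sorted order in $O(TN)$ operations.

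In (2), separate the predecessors $z'$ of $z$ according to whether the production $z-z'+d_t$ lies in $\{0\}$, $(0,l)$ or $[l,u_t]$. Each group is an interval of the sorted list $Z_{t-1}$, and its ends move monotonically with $z$. On a group of finite cost, $c_t$ is affine, so the expression being minimized is a function of $z'$ plus a function of $z$. The standard queue for sliding window minima computes all these minima in $O(N)$ operations per period. The values $h_t(z)$ are found by one further merge. Recursion (2) thus takes $O(TN)=O(KT^2)$ operations. □

### Proof of Lemma 4

Let the window be $(a,b]$, and suppose first that $I_a(y)=I_a(y')$. For $a\le t\le b$, define

$$P_t=\sum_{i=a+1}^t\max\{y_i'-y_i,0\},\qquad N_t=\sum_{i=a+1}^t\max\{y_i-y_i',0\}.$$

We may assume $P_b\le N_b$, since interchanging $y$ and $y'$ only changes the sign of $\eta$ in the statement. For a number $\theta\in(0,P_b]$, to be chosen below, put

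$$E_t=\min\{P_t,\theta\}-\min\{N_t,\theta\},\qquad\eta_t=E_t-E_{t-1}.$$

Thus $\eta$ consists of the first $\theta$ units of the positive part of $y'-y$ and the first $\theta$ units of its negative part. In particular, $\eta\ne0$ and $\sum_t\eta_t=0$. The quantity components of (3) hold with equality.

*Inventory terms.* We have $I_t(y')-I_t(y)=P_t-N_t$, and $E_t$ lies between $0$ and $P_t-N_t$. For $\psi=r_t$ or $\psi=\bar h_t$, convexity gives

$$\psi(I_t(y)+E_t)+\psi(I_t(y')-E_t)\le\psi(I_t(y))+\psi(I_t(y')).$$

This holds for every $\theta$. It remains to choose $\theta$ so that, in every period,

$$c_t(y_t+\eta_t)+c_t(y_t'-\eta_t)\le c_t(y_t)+c_t(y_t').\tag{9}$$

*Production terms.* Inequality (9) is trivial when $y_t=y_t'$. Call $t$ *positive* if $y_t'>y_t$, and give it the interval $J_t=[P_{t-1},P_t]$. Call $t$ *negative* if $y_t'<y_t$, and give it the interval $J_t=[N_{t-1},N_t]$. Intervals of periods of the same sign have disjoint interiors.

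If $\theta$ is not in the interior of $J_t$, the two quantities in period $t$ are unchanged or interchanged, and (9) holds with equality. We now identify open *bad intervals* inside $J_t$ outside of which (9) holds.

1. Suppose that $t\notin U(y)\cup U(y')$. Both quantities lie in $B$, so $J_t$ has length at most $L$. We declare its interior bad.
2. Otherwise the two quantities are $u_t$ and some $\beta\in B$, and $J_t$ has length $u_t-\beta$. If $\theta\in J_t$ is at distance $\xi$ from the left end, the new quantities are $\beta+\xi$ and $u_t-\xi$. Both lie in $[L,u_t]$ when $L-\beta\le\xi\le u_t-L$. Call this part of $J_t$ its *core*. On the core, the left side of (9) equals
$$\varphi_t(\beta+\xi)+\varphi_t(u_t-\xi)=\varphi_t(\beta)+\varphi_t(u_t)\le c_t(\beta)+c_t(u_t).$$
The core has length $u_t-2L+\beta\ge L$. The rest of the interior of $J_t$ consists of two open intervals of length $L-\beta$, possibly empty. We declare these bad.

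The bad intervals of the negative periods are therefore open, pairwise disjoint, and of length at most $L$.

*Choice of $\theta$.* Take a period $s\in U(y')\setminus U(y)$. It is positive. Let $[\theta_1,\theta_2]\subseteq[0,P_b]$ be its core, so that $\theta_2-\theta_1\ge L$.

If $\theta_2$ lies in no bad interval of a negative period, put $\theta=\theta_2$. Otherwise let $\theta$ be the left endpoint of the bad interval containing $\theta_2$. Then $\theta>\theta_2-L\ge\theta_1$. This endpoint lies in no bad interval of a negative period, because those intervals are open and disjoint.

In both cases $\theta\in(\theta_1,\theta_2]\subseteq(0,P_b]$, and (9) holds for all negative periods. It holds for $s$ because $\theta$ is in the core of $J_s$. It holds for every other positive period because $\theta$ is not interior to its interval. This proves (3). The finiteness of the new production costs follows from (9), and the construction takes polynomial time.

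If instead $I_b(y)=I_b(y')$, accumulate the positive and negative parts starting from period $b$ and moving backward. The inventory differences at time $t$ are then the negatives of the corresponding accumulated differences over $(t,b]$. The convexity inequality still applies, and the treatment of the production terms is unchanged. □

### Proof of Lemma 7

Let $Q$ be the image of the LP, and let $P=\operatorname{conv}S(l_t,u_t)$. The set $Q$ is a polyhedron. The set $P$ is a polytope, since $S(l_t,u_t)$ is a finite union of polytopes. Let $Q_p$ and $P_p$ be their faces that minimize $p$.

For any vector $q$ and all small $\epsilon>0$, we have $p+\epsilon q\in C_\pi$. The minima of $p+\epsilon q$ over $Q$ and $P$ are therefore equal and finite. For small $\epsilon$, these minima are

$$\min_{x\in Q}px+\epsilon\min_{x\in Q_p}qx\qquad\text{and}\qquad\min_{x\in P}px+\epsilon\min_{x\in P_p}qx.$$

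Thus every linear function has the same minimum over $Q_p$ and $P_p$, and so $Q_p=P_p$. The face $P_p$ is the convex hull of the optimal plans. Adding the equation $px=\min_{x'\in P}px'$ to the LP gives a polyhedron with at most $N$ inequalities whose image is $P_p$. □
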